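# Optimal Run-Length Encoding with Unequal Letter Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal codes of Gallager and Van Voorhis for a geometric random variable, $\Pr[K=k]=p(1-p)^k$, assume that all code letters cost the same. We find optimal codes, for every $p$, over every finite alphabet with integer costs in which the number of letters of cost $c$ is a non-increasing function of $c\ge1$. The telegraph alphabet, with costs 1 and 2, is an example. The codes are prefix-free, come from a one-parameter recurrence, and are optimal among all uniquely decipherable codes. Golomb's integer parameter becomes a fraction that satisfies explicit polynomial inequalities and has denominator at most the largest cost. As $p\to0$, the expected cost is a logarithm plus an explicit periodic function, with error $O(p)$. For two letters with coprime integer costs $c$ and $d$, the same asymptotic formula gives the cost of the best prefix-free code if and only if $c+d\le6$.

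## 1. Introduction

The run-length encoding problem asks for the best code for a random variable $K$ with
$$\Pr[K=k]=pq^k\qquad(k\ge0),$$
where $0<p<1$ and $q=1-p$. Golomb [G2] introduced a family of binary codes that eventually have $m$ codewords of each length. Gallager and Van Voorhis [G1] proved that such a code is optimal when
$$q^m+q^{m+1}\le1\le q^{m-1}+q^m.\tag{1.1}$$
Golin [G3] treated larger alphabets. Zaman and Pippenger [Z] found the expected length of the optimal binary code as $p\to0$, including its periodic term.

These results concern letters of equal cost. On a telegraph channel a dot costs 1 and a dash costs 2. On a channel that forbids $C$ consecutive zeros, the letters $1,01,001,\ldots$ cost $1,2,\ldots,C$. Huffman's algorithm, on which [G1] rests, does not apply to such alphabets. For finite sources there are the integer program of Karp [K] and the dynamic program of Golin and Rote [G6], and Golin and Li [G4] give general bounds on the redundancy.

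The closest work on geometric sources is that of Golin and Ma [G5]. They reduce the problem to finding a least-cost infinite path in a graph, and show that this path has a repetitive structure. They thus obtain an algorithm that constructs an optimal prefix-free telegraph code for a given $p$. We know of no earlier counterpart, for unequal costs, of (1.1) or of the formula in [Z].

Consider an alphabet of $n\ge2$ letters with positive integer costs. Let $k_c$ be the number of letters of cost $c$, and let $C$ be the largest cost. We call the alphabet *monotone* if
$$k_1\ge k_2\ge\cdots\ge k_C.$$
All the alphabets mentioned above are monotone. Define $\beta>1$ and $\eta_0,\eta_1,\ldots$ by
$$\sum_c k_c\beta^{-c}=1,\qquad \eta_i=\sum_{j\ge1}k_{i+j}\beta^{-j},$$
so that $\eta_0=1$ and $\eta_i=0$ for $i\ge C$. Constants implicit in $O$-terms depend only on the alphabet.

Given a real number $g>0$, put $a_t=0$ for $t<0$, $a_0=1$, and
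$$a_t=\min\Bigl\{\sum_c k_ca_{t-c},\ \Bigl\lceil g-\sum_{i\ge1}\eta_ia_{t-i}\Bigr\rceil\Bigr\}\qquad(t\ge1).\tag{1.2}$$
For a monotone alphabet these numbers turn out to be non-negative. Grow a tree in which $a_t$ of the $\sum_ck_ca_{t-c}$ nodes of cost $t$ are internal and the rest are codewords. Assign the codewords to $0,1,2,\ldots$ in order of cost, and call the resulting prefix-free code $\kappa_g$. In Sections 2 and 3 we shall prove the main result.

**Theorem 1.** *For every monotone alphabet and every $0<p<1$, there is a $\gamma>0$ such that $\kappa_\gamma$ has the least expected cost among all uniquely decipherable codes for $K$.*

The passage from prefix-free to uniquely decipherable codes is not automatic here. Carter and Gill [C] conjectured that every uniquely decipherable code can be made prefix-free by permuting the letters within codewords, but Shor [S] found a counterexample.

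In Section 4 we shall find the counterpart of (1.1). For irrational $\xi>0$, put
$$e_c(\xi)=\sum_jk_j\bigl(\lceil(c-j)\xi\rceil+\lfloor j\xi\rfloor\bigr)-\lfloor c\xi\rfloor,
\qquad
\Phi(\xi)=\sum_{c=1}^Cq^{e_c(\xi)}\,\frac{1-q^{k_c}}{1-q}.$$
Also put $\omega_i=\eta_{i-1}-\eta_i$ and $\Gamma(\xi)=\sum_{i=1}^C\omega_i\lfloor i\xi\rfloor$. Both $\Phi$ and $\Gamma$ are step functions, and we write $m+$ and $m-$ for one-sided limits.

**Theorem 2.** *For a monotone alphabet, $\gamma$ in Theorem 1 can be chosen so that the following hold.*

*(a) The sequence $a_t$ becomes periodic after $O(\log(2/p))$ terms, with period $O(1)$.*

*(b) Its mean $m$ over a period is a fraction with denominator at most $C$, and*
$$\Phi(m+)\le1\le\Phi(m-).\tag{1.3}$$
*The function $\Phi$ is non-increasing, and (1.3) determines $m$ for all but countably many $p$.*

*(c) We have $\Gamma(m-)<\gamma\le\Gamma(m)$. As $g$ ranges over this interval, (1.2) produces only $O(\log^2(2/p))$ different sequences.*

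We do not have a closed form for $\gamma$ itself. It is defined by a limit in Section 3, and (c) reduces the choice of an optimal code to a short list.

For two letters of cost 1, (1.3)'s two sides are those of (1.1). For the telegraph alphabet $m$ is a multiple of $1/2$, and for $j\geq 0$ an integer (1.3) reads
$$\begin{aligned}
m=j\ge1:&\qquad q^j+q^{2j+1}\le1\le q^j+q^{2j-1},\\
m=j+\tfrac12:&\qquad q^{j+1}+q^{2j+1}\le1\le q^j+q^{2j+1}.
\end{aligned}$$
For example, $p=0.3$ gives $m=3/2$. Every $g$ allowed by (c) then gives $a_0,a_1,\ldots=1,1,2,1,2,\ldots$. The optimal codewords cost $3,3,4,5,5,6,7,7,\ldots$, and the expected cost is $4.267\ldots$.

Sections 5 and 6 concern the limit $p\to0$. Write $b=\beta-1$, let $\{z\}$ denote the fractional part of $z$, and put
$$z=\log_\beta\frac{\ln\beta}{bp},\qquad
f(z)=1-\{z\}+\frac{\beta}{b}\,\beta^{-(\beta^{1-\{z\}}-1)/b}.$$

**Theorem 3.** *For a monotone alphabet, the least expected cost is*
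$$z+f(z)+O(p).\tag{1.4}$$

The case $\beta=2$ with equal costs is the theorem of [Z]. Some restriction on the alphabet is necessary, and for two letters we can say exactly what it is.

**Theorem 4.** *Consider prefix-free codes over two letters with costs $c\le d$.*

*(a) If $c$ and $d$ are coprime integers with $c+d\le6$, the least expected cost is given by (1.4).*

*(b) If they are coprime integers with $c+d\ge7$, it exceeds $z+f(z)$ by at least a positive constant for all sufficiently small $p$.*

*(c) If $d/c$ is irrational, it exceeds the entropy bound $H(K)/\ln\beta$ by at least a positive constant for all sufficiently small $p$. Here $\beta^{-c}+\beta^{-d}=1$, and $H$ is measured in nats.*

Several of our tools are borrowed. The level equations of Section 2 are Karp's [K]. The remainders defined there evolve by one of Parry's linear transformations modulo one [P]. Carrying a convexity property through value iteration is a standard device in the control of queues, and sequences $\lceil mt\rceil$ appear as optimizers in Hajek's work [H]. The polynomials defining $\beta$ for monotone alphabets are those studied by Brauer [B].

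## 2. Code Trees and Remainders

For a code over an alphabet with integer costs, let $\ell_t$ be the number of codewords of cost $t$, and let $L_t=\ell_1+\cdots+\ell_t$, with $L_0=0$. Any $L_t$ values of $K$ have total probability at most $1-q^{L_t}$. The expected cost $E$ therefore satisfies
$$E\ge\sum_{t\ge0}q^{L_t},\tag{2.1}$$
with equality if the codewords are assigned in order of cost.

A uniquely decipherable code satisfies the Kraft–McMillan inequality
$$\sum_{t\ge1}\ell_t\beta^{-t}\le1.\tag{2.2}$$
Indeed, there are at most $\beta^t$ words of cost $t$, so the $N$-th power of any partial sum of (2.2) grows at most linearly in $N$.

Given the $\ell_t$, define $a_t$ by $a_0=1$, $a_t=0$ for $t<0$, and
$$a_t+\ell_t=\sum_ck_ca_{t-c}\qquad(t\ge1).\tag{2.3}$$
If the $\ell_t$ and $a_t$ are non-negative integers, the tree described in Section 1 can be grown, and a prefix-free code with these $\ell_t$ exists. With $A_t=\sum_{s\le t}a_s$, summing (2.3) gives
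$$L_t=1+\sum_ck_cA_{t-c}-A_t.\tag{2.4}$$

The definition of $\eta_i$ gives $\beta\eta_i=k_{i+1}+\eta_{i+1}$, and $\omega_1+\cdots+\omega_C=1$. Define the *remainder*
$$r_t=\sum_{i\ge0}\eta_ia_{t-i}=A_t-\sum_{i=1}^C\omega_iA_{t-i}.\tag{2.5}$$
Then $r_0=1$, and (2.3) yields
$$r_t=\beta r_{t-1}-\ell_t.\tag{2.6}$$
Thus $\beta^{-t}r_t=1-\sum_{s\le t}\ell_s\beta^{-s}$, which is positive for an infinite uniquely decipherable code. Taking differences in (2.5), we obtain
$$a_t=r_t-r_{t-1}+\sum_{i=1}^C\omega_ia_{t-i}.\tag{2.7}$$
Finally, put $x_t=\beta r_t+L_t$. Then $x_0=\beta$, and (2.6) gives
$$r_t=x_{t-1}-L_t,\qquad x_t=\beta x_{t-1}-bL_t=x_{t-1}+br_t.\tag{2.8}$$

From here to the end of Section 4 the alphabet is monotone. Then
$$\omega_i=\sum_{j\ge0}(k_{i+j}-k_{i+j+1})\beta^{-j-1}>0\qquad(1\le i\le C).$$
In particular,
$$b\eta_i=k_{i+1}-\omega_{i+1}\le k_{i+1}\qquad(0\le i<C).\tag{2.9}$$

In terms of remainders, (1.2) says that $\ell_t=\max\{0,\lfloor\beta r_{t-1}-g\rfloor\}$. Let $t_0$ be the least $t\ge0$ with $\beta^t\ge g$. For $t<t_0$ we have $L_t=0$ and $r_t=\beta^t$. For $t\ge t_0$ we have
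$$g\le r_t<g+1.\tag{2.10}$$
By (2.8), the rule (1.2) can therefore be written
$$L_t=\max\{0,\lfloor x_{t-1}-g\rfloor\}.\tag{2.11}$$

In all cases $r_t-r_{t-1}>-1$. If the earlier $a_s$ are non-negative, (2.7) shows that $a_t>-1$, and so the integer $a_t$ is non-negative too. Also $x_t\to\infty$ by (2.8), while $r_t$ is bounded, so $L_t\to\infty$. Hence $\kappa_g$ is a well-defined infinite prefix-free code.

## 3. The Optimal Codes

We shall minimize (2.1) subject only to (2.2), and find that the minimum is attained by (2.11). At first we allow $L_t$ to be any integer, even a negative one. For a function $W$ on the real line, put
$$h(L,x)=q^L+W(\beta x-bL),\qquad (\mathcal TW)(x)=\min_{L\in\mathbb Z}h(L,x).$$
Call a positive, right-continuous function $W$ *regular* if $W(x+1)=qW(x)$ and each of the functions
$$W(x)-W(x+b\eta_i)\qquad(0\le i<C)$$
is non-increasing. A regular $W$ tends to zero at $+\infty$. It is non-increasing, because it is the sum of the functions $W(x+jb)-W(x+jb+b)$ for $j\ge0$.

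Let $W$ be regular, and put
$$D(r)=W(\beta r+1)-W(\beta r+\beta).$$
Since $\beta-1=b\eta_0$, the function $D$ is non-increasing. It satisfies $D(r+1/\beta)=qD(r)$ and is not identically zero, so it decreases from $+\infty$ to $0$. By right-continuity there is a least $r$ with $D(r)\le p$. We call it the *threshold* $\gamma$ of $W$.

Using $W(x+1)=qW(x)$, we find that
$$h(L,x)-h(L-1,x)=q^{L-1}\bigl(D(x-L)-p\bigr).\tag{3.1}$$
Thus $h(L,x)$ is non-increasing in $L$ up to $L=\lfloor x-\gamma\rfloor$, and increasing from there on. The minimum in $\mathcal TW$ is attained at this value of $L$.

The following lemma is the heart of the proof.

**Lemma 1.** *If $W$ is continuous and regular, then so is $\mathcal TW$.*

*Proof.* Locally $\mathcal TW$ is the minimum of finitely many positive continuous functions, so it is positive and continuous. The identity $h(L+1,x+1)=qh(L,x)$ gives $\mathcal TW(x+1)=q\,\mathcal TW(x)$.

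Fix $i$, and put $L=\lfloor x-\gamma\rfloor$ and $L'=\lfloor x+b\eta_i-\gamma\rfloor$. By (2.9), the integer $j=k_{i+1}-(L'-L)$ is non-negative. With $y=\beta x-bL$, the relation $\beta\eta_i=k_{i+1}+\eta_{i+1}$ gives
$$\mathcal TW(x)-\mathcal TW(x+b\eta_i)=q^L-q^{L'}+W(y)-W(y+b\eta_{i+1}+bj).$$
The last difference telescopes into $j$ differences with step $b\eta_0$ and one with step $b\eta_{i+1}$. It is therefore non-increasing in $y$.

It follows that the left side is non-increasing on each interval on which $L$ and $L'$ are constant. The endpoints of these intervals form a discrete set, and the left side is continuous. So it is non-increasing everywhere. ∎

**Lemma 2.** *There is a regular $W$ with $\mathcal TW=W$, and its threshold is positive.*

*Proof.* Start with $W_0(x)=q^x$, which is convex and hence regular, and put $W_{j+1}=\mathcal TW_j$. A sum of two positive numbers exceeds any weighted geometric mean of them, so
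$$q^L+q^{\beta x-bL}\ge(q^L)^{b/\beta}(q^{\beta x-bL})^{1/\beta}=q^x.$$
Thus $W_1\ge W_0$. Since $\mathcal T$ preserves order, the $W_j$ increase with $j$.

They are also bounded. Let $M=q^{-1-1/b}/p$, and suppose that $W_j(x)\le Mq^x$ for all $x$. The choice $L=\lfloor x-1/b\rfloor$ makes $\beta x-bL\ge x+1$, and gives
$$W_{j+1}(x)\le q^{x-1-1/b}+Mq^{x+1}=Mq^x.$$

Let $W=\lim W_j$. This limit inherits the identity $W(x+1)=qW(x)$ and the monotonicity of the differences. It is non-increasing and lower semicontinuous, hence right-continuous, and so it is regular. The quantity $q^L+q^{\beta x-bL}$ tends to infinity as $L\to\pm\infty$. For fixed $x$, therefore, only finitely many $L$ compete in the minima defining the $W_j(x)$, and we may pass to the limit to obtain $\mathcal TW=W$.

At $x=\gamma$ the minimizing $L$ is $0$, so $W(\gamma)=1+W(\beta\gamma)$. If $\gamma\le0$, then $\beta\gamma\le\gamma$ and $W(\beta\gamma)\ge W(\gamma)$, a contradiction. ∎

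From now on $W$ and $\gamma$ are those of Lemma 2. Iterating $W=\mathcal TW$ gives a fact that we shall use in Section 4. If $L_t$ are integers with $x_t=\beta x_{t-1}-bL_t\to\infty$, then
$$\sum_{t>s}q^{L_t}\ge W(x_s),\tag{3.2}$$
with equality if $L_t=\lfloor x_{t-1}-\gamma\rfloor$ for all $t>s$.

It remains to restore the condition $L_t\ge0$. By (3.1), the function
$$\delta(x)=\sum_{L\le0}q^{L-1}\max\{0,D(x-L)-p\}$$
equals $h(0,x)-W(x)$ for $x<\gamma$, and vanishes for $x\ge\gamma$. It is non-increasing, because $D$ is. For $x>0$ put
$$G(x)=\sum_{j\ge0}\delta(\beta^jx),\qquad V(x)=W(x)+G(x).$$
The sum has finitely many non-zero terms. The function $G$ is non-negative and non-increasing, and it vanishes for $x\ge\gamma$.

We claim that if $L\ge0$ is an integer, and $x$ and $x'=\beta x-bL$ are positive, then
$$V(x)\le q^L+V(x'),\tag{3.3}$$
with equality for $L=\max\{0,\lfloor x-\gamma\rfloor\}$.

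If $x\ge\gamma$, then $V(x)=W(x)\le q^L+W(x')\le q^L+V(x')$. For $L=\lfloor x-\gamma\rfloor$ we have $x'\ge x\ge\gamma$, and both inequalities are equalities.

If $x<\gamma$, then $V(x)=h(0,x)+G(\beta x)$, which is the right side of (3.3) for $L=0$. For $L>0$ we have $h(0,x)\le h(L,x)$ by (3.1), and $G(\beta x)\le G(x')$ because $x'<\beta x$. This proves the claim.

For any uniquely decipherable code for $K$, the numbers $x_t=\beta r_t+L_t$ are positive and tend to infinity. Applying (3.3) along (2.8), and using (2.1), we obtain
$$E\ge1+V(\beta).$$
For $\kappa_\gamma$ every step is an equality, by (2.11). This proves Theorem 1.

## 4. The Periodic Part

We now prove Theorem 2, beginning with the mean of $a_t$. By (2.5) and (2.10), for $t\ge t_0$ the code $\kappa_\gamma$ satisfies
$$A_t=\Bigl\lceil\gamma+\sum_{i=1}^C\omega_iA_{t-i}\Bigr\rceil.\tag{4.1}$$
The $\omega_i$ are positive and sum to 1. So this recurrence preserves order and commutes with the addition of an integer, and any two of its solutions stay a bounded distance apart.

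Let $m$ be the least number with $\Gamma(m)\ge\gamma$. It is positive, and it is a point at which $\Gamma$ jumps. Hence $m=u/v$ in lowest terms with $v\le C$, and
$$\sum_i\omega_i\lceil im\rceil-1=\Gamma(m-)<\gamma\le\Gamma(m)=\sum_i\omega_i\lfloor im\rfloor.\tag{4.2}$$

Let $B_t$, for $t\in\mathbb Z$, be either $\lceil mt\rceil$ or $\lfloor mt\rfloor+1$. Then $B_t-B_{t-i}$ is $\lfloor im\rfloor$ or $\lceil im\rceil$. By (4.2), the remainder $\sum_i\omega_i(B_t-B_{t-i})$ lies in $[\gamma,\gamma+1)$. Thus $B$ solves (4.1), and $A_t=mt+O(1)$ for fixed $p$, with a bound that may depend on $p$.

To obtain (1.3), we perturb $B$. For a two-sided integer sequence $B'$ at bounded distance from $B$, put
$$L_t=\sum_ck_cB'_{t-c}-B'_t,\qquad J(B')=\sum_{t\ge0}q^{L_t}.$$
Define $r_t$ and $x_t$ as in Section 2, with $B'$ in place of $A$. Then (2.8) still holds, and $x_t\to\infty$. If $B'_t=B_t$ for $t<0$, the two sequences have the same $x_{-1}$, and (3.2) gives
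$$J(B')\ge J(B).\tag{4.3}$$

Suppose that $B'_t=\lceil\xi t\rceil$ for $|t|\le C$, with $\xi$ irrational. Then $L_c-L_0+1=e_c(\xi)$ for $1\le c\le C$. Increasing $B'_0$ by 1 decreases $L_0$ by 1 and increases each $L_c$ by $k_c$. It therefore changes $J$ by
$$pq^{L_0-1}-\sum_cq^{L_c}(1-q^{k_c})=pq^{L_0-1}\bigl(1-\Phi(\xi)\bigr).\tag{4.4}$$

First take $B_t=\lceil mt\rceil$. Let $B^0$ be obtained from $B$ by adding 1 at $t=0,v,2v,\ldots$, and $B^1$ by adding 1 at $t=v,2v,\ldots$. Since $B_{t+v}=B_t+u$, we have
$$J(B^1)-J(B)=q^{(n-1)u}\bigl(J(B^0)-J(B)\bigr).$$
With (4.3), this gives $J(B^0)\ge J(B^1)$. For $|t|\le C$ we have $B^1_t=\lceil\xi t\rceil$, where $\xi$ is slightly larger than $m$. Also $B^0$ arises from $B^1$ by adding 1 at $t=0$. So (4.4) gives $\Phi(m+)\le1$.

Next take $B_t=\lfloor mt\rfloor+1$, and define $B^0$ and $B^1$ by subtracting 1 at the same places. Again $J(B^0)\ge J(B^1)$. This time $B^0_t=\lceil\xi t\rceil$ for $|t|\le C$, where $\xi$ is slightly smaller than $m$, and $B^1$ arises from $B^0$ by adding 1 at $t=0$. So (4.4) gives $\Phi(m-)\ge1$, and (1.3) is proved.

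To see that $\Phi$ is non-increasing, write
$$e_c(\xi)=\sum_{j<c}k_j\lceil(c-j)\xi\rceil+\sum_{j\ge1}(k_j-k_{j+c})\lfloor j\xi\rfloor-\lfloor c\xi\rfloor.$$
Both sums are non-decreasing in $\xi$. The last term drops by 1 at fractions whose denominator $w$ divides $c$. At such a fraction the second sum rises by
$$\sum_{w\mid j}(k_j-k_{j+c})=\sum_{w\mid j,\ j\le c}k_j\ge k_c\ge1.$$
So each $e_c$ is non-decreasing, and it is non-negative since $e_c(0+)\ge0$.

Each step of $\Phi$ is thus a polynomial in $q$ that equals $n$ at $q=1$. For all but countably many $q$, no step has the value 1, and then (1.3) has only one solution.

Since $e_c(\xi)=(n-1)c\xi+O(1)$, the inequality $\Phi(m-)\ge1$ gives $m=O(1/p)$. Hence every $g$ in the interval $(\Gamma(m-),\Gamma(m)]$ is $O(1/p)$, and has $t_0=O(\log(2/p))$.

We prove periodicity for all these $g$. Let $\eta(w)=\sum_i\eta_iw^i$. We have $\eta(1)>0$ and $(1-w)\eta(w)=1-\sum_i\omega_iw^i$, so $\eta$ has no zero with $|w|\le1$. The coefficients $\sigma_j$ of $1/\eta(w)$ are therefore $O(\rho^j)$ for some $\rho<1$. Inverting (2.5) and using (2.10), we find that
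$$a_t=\sum_{j\ge0}\sigma_jr_{t-j}=\frac{g}{\eta(1)}+O(1)+O(g\rho^{\,t-t_0})\qquad(t\ge t_0).$$
After $O(\log(2/p))$ terms, $a_t$ is confined to $O(1)$ values. A block of $C$ consecutive terms then repeats within $O(1)$ further steps, and (1.2) makes the sequence periodic from there on. This proves (a), and completes the proof of (b).

The bounds on $\gamma$ in (c) are (4.2). The interval they define has length at most 1. By (2.4) and (2.11), the code $\kappa_g$ satisfies
$$A_t=\min\Bigl\{1+\sum_ck_cA_{t-c},\ \Bigl\lceil g+\sum_i\omega_iA_{t-i}\Bigr\rceil\Bigr\}\qquad(t\ge1),$$
so $A_t$ is a non-decreasing function of $g$.

Let $A'_t$ correspond to $g'$, where $g\le g'\le g+1$. While $L_t=0$, the number $A_t$ counts all words of cost at most $t$, and so $A'_t=A_t$. Afterwards $A_t$ is given by the second expression, and induction gives $A'_t\le A_t+t$.

Choose $S=O(\log(2/p))$ so large that a block of $C$ terms has repeated by time $S$ for every $g$ in the interval. The non-decreasing integer function $A_1+\cdots+A_S$ of $g$ takes at most $S^2+1$ values there. Two parameters that give the same value give the same $A_1,\ldots,A_S$, and hence the same sequence. This proves (c).

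## 5. Asymptotic Analysis

In this section the costs are arbitrary positive integers until we say otherwise. We first minimize (2.1) over real $L_t\ge0$. Put $\theta=-\ln q$ and $\lambda=\ln\beta$, and let
$$y=\log_\beta\frac{\lambda}{b\theta},\qquad T=\lfloor y\rfloor+1,\qquad\phi=\frac{\beta^{T-y}-1}{b}\in(0,1].$$
Define $L^*_t=0$ for $t<T$, and
$$L^*_t=\frac\lambda\theta\,(t-T+\phi)\qquad(t\ge T).$$
We mark with a star the quantities obtained from $L^*$ by the formulas of Section 2. The choice of $\phi$ gives
$$\frac\theta\lambda\,\beta^T=\phi+\frac1b,\tag{5.1}$$
which says that (2.2) holds with equality for $\ell^*$. The corresponding cost is
$$E^*=\sum_{t\ge0}q^{L^*_t}=T+\frac\beta b\,\beta^{-\phi}=y+f(y).$$
The function $f$ is periodic and piecewise smooth, and it has the same limit $\beta/b$ on both sides of an integer. It is therefore Lipschitz. Since $y=z+O(p)$, we obtain $E^*=z+f(z)+O(p)$.

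Now take any uniquely decipherable code, and put
$$\Delta_t=q^{L_t}-q^{L^*_t}+\theta\beta^{T-\phi-t}(L_t-L^*_t).$$
For $t\ge T$ we have $\beta^{T-\phi-t}=q^{L^*_t}$, so $\Delta_t\ge0$ by convexity. For $t<T$ we have $\beta^{T-\phi-t}\ge1$ and $L_t\ge0=L^*_t$, so again $\Delta_t\ge0$. Summing (2.2) by parts gives $\sum_t\beta^{-t}(L_t-L^*_t)\le0$. Hence
$$E-E^*\ge\sum_{t\ge0}\Delta_t\ge0.\tag{5.2}$$

Conversely, suppose that $a^*_t\ge0$ for all $t$. Put $A_t=\lceil A^*_t\rceil$, and define $L_t$ by (2.4). Then $a_t\ge0$, and $L_t=0$ for $t<T$, because $A^*_t$ is an integer there. For $t\ge T$ we have
$$L^*_t-1<L_t<L^*_t+n.$$
So $L_T\ge0$, and $L_t$ is increasing for $t\ge T$ once $p$ is small. These numbers define a prefix-free code with expected cost at most
$$T+q^{-1}(E^*-T)=E^*+O(p).$$
Thus (1.4) holds whenever $a^*_t\ge0$ for all $t$ and all small $p$.

We have $r^*_t=\beta^t$ for $0\le t<T$, and $r^*_t=\beta^y$ for $t\ge T$. So $r^*_t$ is non-decreasing. For a monotone alphabet, (2.7) now gives $a^*_t\ge0$ by induction. This proves Theorem 3.

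## 6. Two-Letter Alphabets

Let there be two letters, with costs $c\le d$. The distinction made in Theorem 4 comes from the complex roots of
$$e^{-cs}+e^{-ds}=1.\tag{6.1}$$
There are none with $\operatorname{Re}s>\lambda$. A root with $\operatorname{Re}s=\lambda$ makes both terms positive.

For $0<\sigma<\lambda$, form the triangle with base 1 and sides $e^{-c\sigma}$ and $e^{-d\sigma}$. Let $\alpha_1\le\alpha_2$ be the base angles adjacent to these two sides. Up to conjugation, $s=\sigma+i\tau$ is a root exactly when $c\tau\equiv-\alpha_1$ and $d\tau\equiv\alpha_2$ modulo $2\pi$. Such a $\tau$ exists if and only if
$$d\alpha_1+c\alpha_2\in2\pi(c\mathbb Z+d\mathbb Z).\tag{6.2}$$

The base is the longest side, so $\alpha_1+\alpha_2<2\pi/3$. Therefore
$$0<d\alpha_1+c\alpha_2\le\tfrac12(c+d)(\alpha_1+\alpha_2)<(c+d)\pi/3.$$
The left side of (6.2) is continuous in $\sigma$. It tends to $(c+d)\pi/3$ as $\sigma\to0$, and to $0$ as $\sigma\to\lambda$. So for coprime integers, (6.1) has a root with $0<\operatorname{Re}s<\lambda$ if and only if $c+d\ge7$. If $d/c$ is irrational, it always has one. At such a root $e^{-cs}$ is not real.

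In the integer case, let $N_t$ be the number of words of cost $t$, and put $U_t=N_0+\cdots+N_t$. Then
$$U(w)=\sum_tU_tw^t=\frac1{(1-w)(1-w^c-w^d)}.$$
Since $c$ and $d$ are coprime, $U_t\sim\mu\beta^t$ for some $\mu>0$.

*Proof of Theorem 4(a).* The pair $(1,1)$ is covered by Theorem 3. The other pairs are $(1,d)$ with $2\le d\le5$, and $(2,3)$. For these, the $d-1$ roots $\zeta\ne\beta$ of $\zeta^{-c}+\zeta^{-d}=1$ satisfy $|\zeta|\le1$, by what we have just shown.

For such a root put $X=\zeta^{-c}$ and $Y=\zeta^{-d}$. From $X+Y=1$ and $|Y|\ge|X|\ge1$ we obtain
$$|cX+dY|^2=cd+(d-c)\bigl(d|Y|^2-c|X|^2\bigr)\ge cd+(d-c)^2.$$
In particular the roots are simple. We also have $|\zeta-1|\ge1$, because $\zeta-1=\zeta^{1-d}$ when $c=1$, and $\zeta-1=\zeta^{-4}$ for the pair $(2,3)$. Partial fractions give, for $j\ge-1$,
$$U_j=\mu\beta^j-1+\varepsilon_j,\qquad
\varepsilon_j=\sum_{\zeta\ne\beta}\frac{\zeta^{j+1}}{(\zeta-1)(cX+dY)}.$$
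Hence
$$|\varepsilon_j|\le\varepsilon=\frac{d-1}{\sqrt{cd+(d-c)^2}},$$
and $\varepsilon<1$ for each of the five pairs.

For $t<T$ we have $a^*_t=N_t\ge0$. For $t=T+j$ with $j\ge0$, solving (2.3) gives
$$a^*_t=(U_t-U_{t-1})-\frac\lambda\theta\bigl(\phi U_j+(1-\phi)U_{j-1}\bigr).$$
The terms containing $\mu$ cancel, by (5.1). What remains is at least $(1-\varepsilon)\lambda/\theta-2$, which is positive for small $p$. The result now follows from Section 5. ∎

*Proof of Theorem 4(b).* Suppose the assertion is false. By (5.2), there are prefix-free codes with $E-E^*\to0$ along some sequence $p\to0$. We may assume that $\phi$ converges to some $\phi_0\in[0,1]$. Each $\Delta_{T+i}$ tends to zero, and so, by strict convexity,
$$(\theta/\lambda)L_{T+i}\to i+\phi_0\qquad(i\ge0).$$

In a prefix-free code, the words formed by appending arbitrary suffixes to codewords are all distinct. Counting those of cost at most $t$ gives
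$$\sum_sL_sN_{t-s}\le U_t.\tag{6.3}$$
Take $t=T+j$, discard the terms with $s<T$, multiply by $\theta/\lambda$, and pass to the limit using (5.1). We obtain
$$\sum_{i=0}^j(i+\phi_0)N_{j-i}\le\mu(\phi_0+1/b)\beta^j\qquad(j\ge0).$$
In other words, the rational function
$$\frac{\mu(\phi_0+1/b)}{1-\beta w}-\Bigl(\phi_0+\frac w{1-w}\Bigr)U(w)\tag{6.4}$$
has non-negative Taylor coefficients.

The poles of its two terms at $w=1/\beta$ cancel, so it has no pole in $(0,1)$. By Pringsheim's theorem, a power series with non-negative coefficients is singular at the positive point of its circle of convergence. So (6.4) has no pole with $|w|<1$.

But $c+d\ge7$, so $U$ has a non-real pole $w_0$ with $|w_0|<1$. The number $\phi_0+w_0/(1-w_0)$ is not real, and hence not zero. So $w_0$ is a pole of (6.4), a contradiction. ∎

*Proof of Theorem 4(c).* We repeat the last argument with real $t$. Let $L(t)$ and $U(t)$ count the codewords and the words of cost at most $t$. The renewal theorem [F] gives $U(t)\sim\mu e^{\lambda t}$ for some $\mu>0$. Put
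$$y=\lambda^{-1}\ln(1/\theta),\qquad L^*(t)=(\lambda/\theta)\max\{0,t-y\}.$$
Then $L^*$ satisfies Kraft's inequality with equality, and
$$E^*=\int_0^\infty q^{L^*(t)}\,dt=y+1/\lambda=H(K)/\lambda+O(p).$$
As in (5.2), $E-E^*$ is at least the integral of the non-negative function
$$q^{L(t)}-q^{L^*(t)}+\theta e^{\lambda(y-t)}\bigl(L(t)-L^*(t)\bigr).$$

Suppose that $E-E^*\to0$ along a sequence $p\to0$. Then $\theta L(y+t)\to\lambda t$ in measure on bounded intervals of $t>0$. Since $L$ is monotone, the convergence holds for every $t>0$. The analogue of (6.3) now gives
$$\mu e^{\lambda t}-\lambda\sum_\pi\max\{0,t-\operatorname{cost}(\pi)\}\ge0\qquad(t>0),$$
where $\pi$ runs over all words. The Laplace transform of the left side is
$$\frac\mu{s-\lambda}-\frac\lambda{s^2(1-e^{-cs}-e^{-ds})}.$$

The poles at $s=\lambda$ cancel, so this function is analytic at every positive real $s$. By Landau's theorem [W], the transform of a non-negative function is singular at its abscissa of convergence. It must therefore be analytic for $\operatorname{Re}s>0$. This contradicts the existence of a root of (6.1) with $0<\operatorname{Re}s<\lambda$. ∎

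Two questions remain. The pairs $(1,3)$, $(1,4)$, $(1,5)$ and $(2,3)$ obey (1.4) but are not monotone, and we do not know whether their optimal codes follow a rule like (1.2). For pairs covered by Theorem 4(b) and (c), we have shown that the excess cost stays positive, but we have not determined its size.

## 7. References

[B] A. Brauer, "On Algebraic Equations with All but One Root in the Interior of the Unit Circle", *Math. Nachr.*, 4 (1951) 250–257.

[C] L. Carter and J. Gill, "Conjectures on Uniquely Decipherable Codes", *IEEE Trans. Information Theory*, 20:3 (1974) 394–396.

[F] W. Feller, *An Introduction to Probability Theory and Its Applications*, Volume II, second edition, Wiley, 1971, Chapter XI.

[G1] R. G. Gallager and D. C. Van Voorhis, "Optimal Source Codes for Geometrically Distributed Integer Alphabets", *IEEE Trans. Information Theory*, 21:2 (1975) 228–230.

[G2] S. W. Golomb, "Run-Length Encodings", *IEEE Trans. Information Theory*, 12:3 (1966) 399–401.

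[G3] M. J. Golin, "A Combinatorial Approach to Golomb Forests", *Theoretical Computer Science*, 263 (2001) 283–304.

[G4] M. Golin and J. Li, "More Efficient Algorithms and Analyses for Unequal Letter Cost Prefix-Free Coding", arXiv:0705.0253 (2007).

[G5] M. J. Golin and K. K. Ma, "Algorithms for Infinite Huffman-Codes", *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 15 (2004).

[G6] M. J. Golin and G. Rote, "A Dynamic Programming Algorithm for Constructing Optimal Prefix-Free Codes with Unequal Letter Costs", *IEEE Trans. Information Theory*, 44:5 (1998) 1770–1781.

[H] B. Hajek, "Extremal Splittings of Point Processes", *Mathematics of Operations Research*, 10:4 (1985) 543–556.

[K] R. M. Karp, "Minimum-Redundancy Coding for the Discrete Noiseless Channel", *IRE Trans. Information Theory*, 7:1 (1961) 27–38.

[P] W. Parry, "Representations for Real Numbers", *Acta Math. Acad. Sci. Hungar.*, 15 (1964) 95–105.

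[S] P. W. Shor, "A Counterexample to the Triangle Conjecture", *J. Combinatorial Theory A*, 38 (1985) 110–112.

[W] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941, Chapter II.

[Z] N. Zaman and N. Pippenger, "Asymptotic Analysis of Run-Length Encoding", arXiv:1504.04070 (2015).
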